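# Renomination and Monopoly Outcomes in a PDE-Constrained Gas Market Game

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $M$ identical Cournot firms that share a gas pipe governed by the semilinear isothermal Euler equations, and we allow them to revise their nominations. Demand is affine and piecewise constant in time, the pipe has spare capacity, and imbalances are settled at the constant purchase cost. Suppose that counter-nominations are allowed and that strategies depend only on aggregate flows. With a single nomination, every equilibrium yields the Cournot quantity. With frequent renomination, every equilibrium yields the *monopoly* quantity, for any $M$. Both statements hold up to an error that does not grow with the length of the demand regimes and that vanishes with the length of the pipe. Here "frequent" means once per acoustic travel time. Longer intervals add an error that is exponentially small in the ratio of the pipe's diffusion time to the interval. Under a bound on the maximal flow, the monopoly result also holds for all anonymous Markov perfect equilibria when nominations are nonnegative and accepted first come, first served. Our estimates cover $\varepsilon$-equilibria, which we construct for every $\varepsilon>0$. The main analytical tool is a one-sided maximum principle for the nonlinear flow.

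## 1 Introduction

Equilibrium models of gas markets are meant to predict how much market power suppliers have and who gains from the gas stored in the pipes, the linepack. Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl [7] posed this question as a generalized Nash equilibrium problem (GNEP) whose shared constraint is a system of partial differential equations (PDEs). Their firms play open loop: each fixes its whole schedule at the initial time. If the pipe is uncongested and the purchase cost is constant, the prediction is the Cournot outcome, whose markup vanishes as the number of firms grows. Shippers in intraday markets, however, can renominate after observing the system.

In this work, we show that renomination can overturn this prediction. We consider identical firms, one uncongested pipe, and affine demand that is piecewise constant in time. For a constant purchase cost, and up to explicit error terms, we obtain three results.

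1. Let firms nominate simultaneously, let counter-nominations (negative quantities) be allowed, and let strategies depend only on past aggregate flows. Then all open-loop equilibria yield the Cournot quantity, whereas all equilibria with frequent renomination yield the monopoly quantity (Theorem 1). No symmetry or selection among equilibria is assumed.
2. Let nominations be nonnegative and accepted in a random order, and let the maximal flow be at most $1+\sqrt M$ times the monopoly quantity. With frequent renomination, all anonymous Markov perfect equilibria again yield the monopoly quantity (Theorem 2).
3. If the pipe in the simultaneous game is replaced by a static link or by a storage tank, all equilibria whose strategies depend only on the storage level yield the Cournot quantity, however often firms renominate (Proposition 1).

The mechanism is physical. Suppose that the pipe carries the monopoly quantity and that its outlet pressure is at the lower bound. To sell more, a firm must first inject more and wait for the pressure to rise at the outlet. By then its rivals have renominated and share the extra capacity. Low linepack thus commits the whole industry to low sales.

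Our model differs from [7] in more than the timing. We use the nonlinear hyperbolic equations, which [7] names as a direction for further work, in place of their viscous linearization, and we do not regularize the objectives. We impose the balance between injections and withdrawals on the total, and settle individual imbalances at a fixed price. We also drop the firms' individual capacity bounds. Remarks 1 and 2 show how far the last two changes can be undone.

The theory of PDE-constrained GNEPs has been developed for open-loop strategies; see [7, 10] and, for state-constrained linear hyperbolic systems, the recent work of Bongarti and Hintermüller [5]. Feedback equilibria with constraints have been studied in finite dimensions [14, 20]. We know of no earlier characterization of feedback equilibria under shared state constraints on a PDE.

A second strand of literature concerns commitment in oligopoly. Private capacities [12] and inventories [17] change the nature of competition, and feedback play can raise or lower prices relative to open-loop play [11]. Reinganum and Stokey [21] showed that short commitment periods make the extraction of a common resource more aggressive; we find the opposite effect. Finitely repeated games [3], storage games [2], and capacity games with minimum order quantities [4] can have collusive equilibria among others. Here all equilibria in the stated classes are collusive. The closest idea that we know is Laibson's [13], in which a consumer commits by holding an asset that takes one period to sell.

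Several of our techniques have known origins. Summing the firms' incentive constraints along a common deviation is the aggregate concurrence principle of Martimort and Stole [16], which we apply to whole trajectories. Our existence proof applies the Cournot potential [18] period by period; [7, Proposition 18.3] uses it in open loop. The factorization behind our maximum principle is classical for linear hyperbolic equations [19, Chapter 4]. Solving the flow equations backward from the outlet is the method of nodal profile control [9, 15]; see [8] for controllability under state constraints.

Section 2 sets up the game and Sect. 3 contains the PDE results. Section 4 proves the main theorems, Sect. 5 discusses market outcomes, and Sect. 6 concludes.

**Notations** With $\alpha$ the slope of the inverse demand, we write $\langle g,h\rangle:=\int_0^T\alpha gh\,dt$ and $\|g\|^2:=\langle g,g\rangle$. The letter $C$ denotes constants that depend only on $\kappa$, $B$, $W$, $\pi^\circ$, $\tau_0$, and $\bar\alpha$, which are introduced below. In particular, $C$ is independent of $M$, $T$, $J$, $\Delta$, $\varepsilon$, and $\tau\le\tau_0$.

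## 2 A Renomination Game for Gas Transport

Consider a horizontal pipe with length $L$, diameter $D$, cross-sectional area $A$, friction coefficient $\lambda>0$, and speed of sound $c_s$. We measure position by acoustic travel time, so that $x\in(0,\tau)$ with $\tau:=L/c_s$, and we multiply the mass flow by $c_s/A$. The pressure $p$ and the flow $q$ then satisfy

$$p_t+q_x=0,\qquad q_t+p_x=-f(p,q),\qquad f(p,q):=\kappa\frac{q|q|}{p},\qquad\kappa:=\frac{\lambda c_s}{2D}.\tag{1}$$

The state constraints are given by the box $B:=[\underline p,\bar p]\times[\underline q,\bar q]$, where $0<\underline q<\bar q<\underline p<\bar p$. The inequality $\bar q<\underline p$ says that the flow is subsonic. We set $d:=\bar q-\underline q$.

By a *solution* we always mean a distributional solution $y=(p,q)$ of (1) with values in $B$. The Riemann invariants $R_\pm:=p\pm q$ satisfy

$$(\partial_t\pm\partial_x)R_\pm=\mp f(p,q),\tag{2}$$

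so they are Lipschitz along almost every characteristic. Hence $y$ has $B$-valued traces at every time and position, and solutions with matching traces can be concatenated in time. Since $f$ is Lipschitz on $B$, a solution is determined by its initial state, its inflow $a:=q(0,\cdot)$, and its outflow $b:=q(\tau,\cdot)$. The stationary state with outlet pressure $\pi$ and flow $w>0$ is

$$y^{\pi,w}(x):=\Big(\sqrt{\pi^2+2\kappa w^2(\tau-x)},\;w\Big).$$

We call $y^{\underline p,w}$ *lean*.

Fix an initial state $y_0$ and a horizon $T$. Let $\mathcal K$ be the set of *schedules* $z=(a,b)$ that belong to a solution starting at $y_0$ and satisfy $\int_0^T(a-b)\,dt\ge0$.

There are $M\ge2$ firms. Firm $i$ injects $a_i$ and withdraws $b_i$, and the totals are $a=\sum_ia_i$ and $b=\sum_ib_i$. Gas is bought at the cost $c(t)$ and sold at the price $P(t,b)=\beta(t)-\alpha(t)b$. The final imbalance $\int_0^T(a_i-b_i)\,dt$ is settled at a price $\nu$. The profit of firm $i$ is therefore

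$$\Pi_i:=\int_0^T\big(P(t,b)-\nu\big)b_i+(\nu-c)a_i\,dt.\tag{3}$$

The main case is $c\equiv\nu$, and $\chi:=\int_0^T|c-\nu|\,dt$ measures the departure from it. The static monopoly and Cournot quantities at cost $\nu$ are

$$b^{\rm m}:=\frac{\beta-\nu}{2\alpha},\qquad b^{\rm c}:=\frac{2M}{M+1}\,b^{\rm m}.$$

Note that

$$P(t,b)-\nu=\alpha(2b^{\rm m}-b),\qquad\sum_i\Pi_i=\|b^{\rm m}\|^2-\|b-b^{\rm m}\|^2+\int_0^T(\nu-c)a\,dt.\tag{4}$$

The following assumption is in force throughout.

**Assumption.**

(i) *The functions $\alpha$ and $\beta$ are constant on each of $J$ intervals that partition $[0,T]$. Moreover, $0<\alpha\le\bar\alpha$ and $c\in L^\infty(0,T)$.*

(ii) *There are $\tau_0\ge\tau$, $\pi^\circ>\underline p$, and a compact interval $W\subset(\underline q,\bar q)$ such that $b^{\rm m}$ and $b^{\rm c}$ take values in $W$ and*
$$(\pi^\circ)^2+2\kappa\tau_0(\max W)^2<\bar p^2.$$

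(iii) *We have $y_0=y^{\pi_0,w_0}$ with $(\pi_0,w_0)\in[\underline p,\pi^\circ]\times W$.*

Part (ii) says that the pipe can carry the Cournot quantity with room to spare. No smallness of the nominations is assumed.

We split the horizon into $n$ periods $I_k:=(t_k,t_{k+1})$, where $t_k:=k\Delta$ and $\Delta:=T/n$. At time $t_k$, firms nominate profiles for $I_k$. A *history* is the restriction of a schedule in $\mathcal K$ to $(0,t_k)$. After a history, the operator accepts a total nomination on $I_k$ if and only if the two together extend to a schedule in $\mathcal K$.

By conservation of mass, the balance condition in $\mathcal K$ is a condition on the final state. The set of acceptable totals therefore depends on the history only through the current state $y$. We denote it by $F_k(y)$; it is nonempty. We consider two market rules.

*The simultaneous game.* A strategy $\sigma_i$ assigns a nomination in $L^\infty(I_k)^2$ to each history. Thus strategies depend on aggregate flows only, and nominations may have either sign. A profile is *admissible* if the total nomination is acceptable after every history. It is an *$\varepsilon$-equilibrium* if it is admissible and no firm gains more than $\varepsilon$ by switching to another strategy that keeps the profile admissible. It is *Markov perfect* if, in addition, strategies depend only on $(k,y)$ and the equilibrium property holds from every reachable $(k,y)$. For $n=1$, this is the open-loop GNEP.

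*The sequential game.* In each period, an order of the firms is drawn uniformly and independently. Each firm in turn adds a nonnegative nomination to the running total, which must lie in $F_k(y)$ after every move. Every firm but the first may thus pass. This is an ordinary game with perfect information.

A profile of the sequential game is *anonymous* if all firms use the same rule, and this rule depends only on $k$, $y$, the position in the order, and the running total. The totals are then deterministic, and at the start of a period each firm expects the share $1/M$ of the remaining industry profit. Such a profile is an *anonymous Markov perfect $\varepsilon$-equilibrium* if no firm can gain more than $\varepsilon/n$ at any decision node by changing its current move. Since each firm moves once per period, the profile is then subgame perfect up to $\varepsilon$.

## 3 Deliverability and Controllability of the Gas Flow PDE System

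We first bound what a lean pipe can deliver during one period. Finite speed of propagation does not suffice for this, even if $\Delta\le\tau$. Firms could withhold gas early in the period and withdraw more later, and friction couples the two wave families.

For $w\in W$, write $y^{\underline p,w}=(\hat p,w)$ and define the *diffusion time*

$$\Theta(w):=\frac{8\kappa w\underline p\,\tau^2}{(\hat p(0)+\underline p)^2}.$$

With $\Theta$ the minimum of $\Theta(w)$ over the values of $b^{\rm m}$, we set

$$\eta:=\begin{cases}0,&\Delta\le\tau,\\[2pt]\big(1+\frac1{\kappa\Delta}\big)e^{-\Theta/(4\Delta)},&\Delta>\tau,\end{cases}\qquad E:=J(\tau+\Delta)+T\eta.\tag{5}$$

**Lemma 1 (Deliverability of a lean pipe)** *Let $w\in W$, and let $y$ be any solution on $(0,\tau)\times(0,\Delta)$ with initial state $y^{\underline p,w}$. Its outflow satisfies*

$$\int_0^\Delta(b-w)\,dt\le\begin{cases}0,&\Delta\le\tau,\\ C(\Delta+\kappa^{-1})\,e^{-\Theta(w)/(4\Delta)},&\Delta>\tau.\end{cases}$$

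*Proof.* We derive a linear inequality for the cumulative flow and compare with a barrier.

*Step 1.* Let $N(x,t):=\int_0^t(q(x,t')-w)\,dt'$. This function is Lipschitz, with $N_t=q-w$ and $N_x=\hat p-p$. We have to bound $N(\tau,\Delta)$.

Set $v:=w/\hat p\in(0,1)$. Then $\hat p'=-\kappa v^2\hat p$ and $v'=\kappa v^3>0$. The identity $q^2/p-2vq+v^2p=(q-vp)^2/p$ gives

$$f(p,q)-f(\hat p,w)\ge2\kappa v(q-w)-\kappa v^2(p-\hat p).$$

Subtracting the stationary momentum equation from (1), we obtain

$$\mathcal LN:=N_{tt}-N_{xx}+2\kappa vN_t+\kappa v^2N_x\le0.$$

Define the positive functions

$$\gamma:=\kappa v\big(1+\tfrac v2\big),\qquad\mu:=\kappa v\big(1-\tfrac v2\big),\qquad h:=\gamma'+\gamma\mu.$$

With $Y[\varphi]:=\varphi_t-\varphi_x+\gamma\varphi$, direct computation shows that

$$\mathcal L\varphi=(\partial_t+\partial_x+\mu)Y[\varphi]-h\varphi.\tag{6}$$

We have $Y[N]=R_+-(\hat p+w)+\gamma N$. By (2), this function is Lipschitz along almost every right-going characteristic, and (6) holds there for $\varphi=N$. Both $N$ and $Y[N]$ vanish at $t=0$.

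*Step 2.* For $K\ge0$ and $s>0$, let

$$\bar N(x,t):=Ke^{st}\cosh(\xi r(x)),\qquad r(x):=\int_x^\tau\frac{dx'}{\hat p(x')},\qquad\xi^2:=2\kappa w\underline p\,s.$$

Since $\hat p\ge\underline p$, we have

$$\hat p\,\mathcal L\bar N=\hat p\bar N_{tt}+2\kappa w\bar N_t-(\hat p\bar N_x)_x=\big(\hat ps^2+2\kappa ws-\xi^2/\hat p\big)\bar N\ge0.$$

Moreover, $\bar N_x(\tau,\cdot)=0$ and $Y[\bar N]\ge\gamma\bar N\ge0$.

Put $\varphi:=N-\bar N$ and $Y:=Y[\varphi]$. Both are nonpositive at $t=0$, and

$$(\partial_t+\partial_x)Y+\mu Y\le h\varphi,\qquad(\partial_t-\partial_x)\varphi+\gamma\varphi=Y.\tag{7}$$

At the outlet, the pressure bound gives

$$\frac{d}{dt}\varphi(\tau,t)+\gamma(\tau)\varphi(\tau,t)=Y(\tau,t)+\underline p-p(\tau,t)\le Y(\tau,t).\tag{8}$$

At the inlet, the state constraints give $Y[N](0,t)\le d+\bar p-\underline p+\gamma(0)d\Delta$. Hence $Y(0,\cdot)\le0$ if we choose $K$ by

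$$K\cosh(\xi r(0))=d\Delta+\frac{d+\bar p-\underline p}{\gamma(0)}.\tag{9}$$

*Step 3.* Let $m(t)$ be the maximum of $\max\{\varphi,0\}$ over $[0,\tau]\times[0,t]$, and let $\bar h:=\max h$. Follow a right-going characteristic backward until it reaches $t=0$ or $x=0$. The first relation in (7) gives $Y(x,t)\le\bar h\Delta\,m(t)$ almost everywhere, and the same bound holds for the trace at $x=\tau$.

Next, follow a left-going characteristic backward. If it reaches $x=\tau$, continue along the outlet down to $t=0$. The second relation in (7), together with (8) and the continuity of $\varphi$, gives

$$m(t)\le\bar h\Delta\int_0^tm(t')\,dt'.$$

By Gronwall's lemma, $m\equiv0$, that is, $N\le\bar N$.

We have $r(0)=2\tau/(\hat p(0)+\underline p)$, so $\xi r(0)=\sqrt{\Theta(w)s}$. Also, $\gamma(0)\ge\kappa\underline q/\bar p$. Thus (9) yields

$$N(\tau,\Delta)\le Ke^{s\Delta}\le C(\Delta+\kappa^{-1})\,e^{s\Delta-\sqrt{\Theta(w)s}}.$$

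The choice $s=\Theta(w)/(4\Delta^2)$ proves the second bound.

If $\Delta\le\tau$, take $K=0$ and carry out Step 3 in the region $\{t\le x\}$. All backward paths stay in this region and do not reach the inlet at a positive time, so (9) is not needed. We obtain $N(\tau,\Delta)\le0$. $\square$

Lean states lie on the boundary of the state constraints. The next lemma shows that they can nevertheless be reached and left exactly.

**Lemma 2 (Transitions)** *There is a time $t_*=C\tau$ such that, for every $w\in W$, there are solutions of duration $t_*$ that lead from $y_0$ to $y^{\underline p,w}$ and from $y^{\underline p,w}$ to $y_0$.*

*Proof.* By Assumption (ii), there is $\delta\in(0,\pi^\circ-\underline p]$, independent of $\tau\le\tau_0$, with the following property. Every stationary state with outlet data in $[\underline p,\pi^\circ]\times W$ has distance at least $\delta$ from the bounds $\underline q$, $\bar q$, and $\bar p$.

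Let $\tilde f\ge0$ be the composition of $f$ with the projection onto $B$. Let $\Lambda$ be its Lipschitz constant with respect to $\max\{|R_+|,|R_-|\}$. Given a Lipschitz curve $(\pi,\omega):\mathbb R\to[\underline p,\pi^\circ]\times W$ of outlet data, consider

$$R_\pm(x,t)=(\pi\pm\omega)\big(t\pm(\tau-x)\big)+\int_0^{\tau-x}\tilde f\big(y(x+s,t\pm s)\big)\,ds.\tag{10}$$

This is the integrated form of (2) with $\tilde f$ in place of $f$. It is a Volterra system in $x$, so it has a unique bounded continuous solution on $[0,\tau]\times\mathbb R$. For constant data, this solution is the stationary state. Gronwall's lemma on the domain of dependence gives

$$\big|y(x,t)-y^{\pi(t),\omega(t)}(x)\big|_\infty\le e^{\Lambda\tau_0}\max_{|t'-t|\le\tau}\big(|\pi(t')-\pi(t)|+|\omega(t')-\omega(t)|\big).\tag{11}$$

Choose the curve that makes the three straight moves

$$(\pi_0,w_0)\to(\pi^\circ,w_0)\to(\pi^\circ,w)\to(\underline p,w)$$

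at speed $\delta e^{-\Lambda\tau_0}/\tau$. Insert pauses of length $\tau$ before, between, and after the moves. The total duration is at most $C\tau$, and we extend the curve by constants. By (11), $y$ starts at $y_0$ and ends at $y^{\underline p,w}$. The right-hand side of (11) is at most $\delta$, so $\underline q\le q\le\bar q$ and $p\le\bar p$.

It remains to check that $p\ge\underline p$. If $\omega$ is constant on $[t-\tau,t+\tau]$, we add the two equations in (10). The terms with $\omega$ cancel and $\tilde f\ge0$, so $p(x,t)\ge\underline p$. Otherwise, $\pi(t)=\pi^\circ$ because of the pauses, and (11) gives $p(x,t)\ge\pi^\circ-\delta\ge\underline p$.

Thus $y$ takes values in $B$ and solves (1). The reversed curve gives the return trip. $\square$

We now build a *reference schedule* $\hat z=(\hat a,\hat b)$ for a target $w\in\{b^{\rm m},b^{\rm c}\}$. On each of the $J$ demand intervals that is longer than $2t_*$, move from $y_0$ to $y^{\underline p,w}$, hold this state, and return to $y_0$ at the end of the interval. On the other intervals, stay at $y_0$.

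The final state is $y_0$, so $\int_0^T(\hat a-\hat b)\,dt=0$ and $\hat z\in\mathcal K$. Moreover, $\hat b=w$ outside a union of at most $2J$ intervals, each of length at most $t_*$. Let $\hat y_k$ be the state at $t_k$. Put $\Gamma:=2\bar\alpha\bar q$, so that $|P(t,b)-\nu|\le\Gamma$ for all $b\in[\underline q,\bar q]$.

**Lemma 3** *For the reference schedule with target $b^{\rm m}$, there are numbers $\ell_k\ge0$ such that every $(a,b)\in F_k(\hat y_k)$ satisfies*

$$\int_{I_k}(b-\hat b)\,dt\le\ell_k,\qquad\int_{I_k}\big(P(t,\hat b)-\nu\big)(b-\hat b)\,dt\le\Gamma\ell_k,\tag{12}$$

*and*

$$\|\hat b-b^{\rm m}\|^2+\Gamma\sum_k\ell_k\le CE.\tag{13}$$

*If $J=1$ and $y_0=y^{\underline p,b^{\rm m}}$, the same holds for the constant schedule, with $T\eta$ in place of $E$.*

*Proof.* Suppose that $I_k$ lies in a phase in which the lean state is held. Then $P(t,\hat b)-\nu=\alpha b^{\rm m}$ is a constant in $(0,\Gamma]$, and Lemma 1 gives (12) with $\ell_k=C\Delta\eta$.

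For all other periods, (12) holds with $\ell_k=d\Delta$. These periods have total length at most $2J(t_*+2\Delta)$, which proves (13). For the constant schedule, there are no such periods. $\square$

## 4 Analysis of the Renomination Game

We begin with an inequality that holds in every equilibrium of the simultaneous game. Given a profile $\sigma$ and a schedule $\hat z\in\mathcal K$, let $z^\sigma=(a^\sigma,b^\sigma)$ be the total nomination that $\sigma$ prescribes along $\hat z$:

$$z^\sigma|_{I_k}:=\sum_j\sigma_j\big(\hat z|_{(0,t_k)}\big).$$

If $\sigma$ is admissible, then $z^\sigma|_{I_k}\in F_k(\hat y_k)$ for each $k$. The function $z^\sigma$ need not itself belong to $\mathcal K$.

**Lemma 4** *Let $\sigma$ be an $\varepsilon$-equilibrium of the simultaneous game with outcome $(a^*,b^*)$. For every $\hat z\in\mathcal K$,*

$$\|b^*-b^{\rm m}\|^2\le\|\hat b-b^{\rm m}\|^2+(M-1)\langle2b^{\rm m}-\hat b,\;b^\sigma-\hat b\rangle+M(\varepsilon+d\chi).\tag{14}$$

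*If $b^\sigma=b^*$, this inequality reads*

$$\|b^*-\hat b\|^2+(M+1)\langle\hat b-b^{\rm c},\;b^*-\hat b\rangle\le M(\varepsilon+d\chi).\tag{15}$$

*Proof.* Let $z_j^\sigma$ be the contribution of firm $j$ to $z^\sigma$. Firm $i$ can deviate by nominating $\hat z-\sum_{j\ne i}z_j^\sigma$ after the histories of $\hat z$ and following $\sigma_i$ after all other histories. The profile remains admissible, and the total becomes $\hat z$.

The rivals observe the same histories whichever firm deviates. Hence the nominations of the $M$ possible deviators add up to $\hat z+(M-1)(\hat z-z^\sigma)$. We sum the $M$ equilibrium inequalities and use (3) and (4). This gives (14), with

$$\int_0^T(\nu-c)\big(a^*-\hat a+(M-1)(a^\sigma-\hat a)\big)\,dt$$

in place of $Md\chi$. Since $|a^*-\hat a|\le d$ and $|a^\sigma-\hat a|\le d$, this integral is at most $Md\chi$.

To obtain (15), expand $\|b^*-b^{\rm m}\|^2$ around $\hat b$ and use
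$$2(\hat b-b^{\rm m})-(M-1)(2b^{\rm m}-\hat b)=(M+1)(\hat b-b^{\rm c}).\qquad\square$$

We can now prove the main result. Recall the definition of $E$ in (5).

**Theorem 1** *Consider the simultaneous game.*

(i) *For every $n$ and every $\varepsilon>0$, there is a Markov perfect $\varepsilon$-equilibrium in which each firm always nominates the share $1/M$ of the total.*

(ii) *For every $n$ and every $\varepsilon\ge0$, the sales $b^*$ in every $\varepsilon$-equilibrium satisfy*
$$\|b^*-b^{\rm m}\|^2\le M(\varepsilon+d\chi+CE).$$

(iii) *In the open-loop case $n=1$, the sales in every $\varepsilon$-equilibrium satisfy*
$$\|b^*-b^{\rm c}\|^2\le M(\varepsilon+d\chi+CJ\tau).$$

*Proof.* (i) We use backward induction. Let $V_k(y)$ be the industry profit from period $k$ on, starting at $y$, with $V_n:=0$. Suppose that play after period $k$ has been defined. For $z\in F_k(y)$, let $y^z$ be the next state, and set

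$$\Phi(z):=\int_{I_k}\Big((\beta-\nu)b-\frac{M+1}{2M}\alpha b^2+(\nu-c)a\Big)dt+\frac1MV_{k+1}(y^z).$$

This functional is bounded. Choose $z\in F_k(y)$ with $\Phi(z)\ge\sup\Phi-\varepsilon/n$, and let each firm nominate $z/M$. This defines $V_k(y)$.

Suppose that one firm changes the total to $z'\in F_k(y)$ in this period only. Its own nomination is then $z'-\frac{M-1}Mz$, and its gain equals

$$\Phi(z')-\Phi(z)-\frac{M-1}{2M}\int_{I_k}\alpha(b'-b)^2\,dt\le\frac\varepsilon n.$$

Summing over the periods along an arbitrary deviation shows that no firm gains more than $\varepsilon$ from any reachable state.

(ii) Apply (14) to the reference schedule with target $b^{\rm m}$. Since $z^\sigma|_{I_k}\in F_k(\hat y_k)$, the second inequality in (12) gives

$$\langle2b^{\rm m}-\hat b,\;b^\sigma-\hat b\rangle\le\Gamma\sum_k\ell_k.$$

The claim follows from (13).

(iii) For $n=1$, we have $z^\sigma=(a^*,b^*)$ for every $\hat z$. Apply (15) to the reference schedule with target $b^{\rm c}$. The function $\hat b-b^{\rm c}$ is bounded by $d$ and vanishes outside a set of measure at most $2Jt_*$. Hence

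$$|\langle\hat b-b^{\rm c},\,b^*-\hat b\rangle|\le CJ\tau,\qquad\|b^*-b^{\rm c}\|^2\le\|b^*-\hat b\|^2+CJ\tau,$$

and the claim follows. $\square$

**Remark 1** The equilibria in (i) satisfy the private bounds $0\le a_i\le\bar a_i$ of [7] whenever $M\bar a_i\ge\bar q$, and they satisfy $b_i\ge0$. Imposing these bounds only removes deviations. Equilibria that obey the estimate in (ii) therefore exist without counter-nominations. Counter-nominations are needed only to conclude that all equilibria obey it.

**Remark 2** For $c\equiv\nu$, settlement in the simultaneous game can be read as exact individual balancing. Restrict $\mathcal K$ to schedules with $\int_0^T(a-b)\,dt=0$. The proofs are unaffected, because the reference schedules are balanced. Now let each firm add to its last-period injection the constant that closes its own account. These constants sum to zero, so neither the totals nor the profits change. Each firm then satisfies the balance constraint (18.4c) of [7] with equality.

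The proof of Theorem 1(ii) lets one firm offset the nominations of all others. The next theorem shows that the monopoly outcome does not depend on this ability.

**Theorem 2** *Consider the sequential game. Suppose that $c\equiv\nu$ and that $\bar q\le(1+\sqrt M)\,b^{\rm m}(t)$ for all $t$. For every $\varepsilon>0$, an anonymous Markov perfect $\varepsilon$-equilibrium exists. For every $\varepsilon\ge0$, the sales in every such equilibrium satisfy*

$$\|b^*-b^{\rm m}\|^2\le M^2(\varepsilon+CE).$$

*Proof.* Let $V_k(y)$ again be the industry profit from period $k$ on. A firm that moves in period $k$ maximizes its current profit plus $V_{k+1}/M$, evaluated at the next state. This payoff is bounded and does not depend on the firm's identity. Existence follows by backward induction over periods and positions, choosing each move within $\varepsilon/n$ of the supremum.

Now fix an equilibrium, the reference schedule with target $b^{\rm m}$, and a period $k$ that starts at $\hat y_k$. Write $\|\cdot\|_k$ for the norm restricted to $I_k$. The industry profit in this period is

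$$\Pi^k(b):=\|b^{\rm m}\|_k^2-\|b-b^{\rm m}\|_k^2.$$

Set $\theta_k:=\Gamma\ell_k+\varepsilon/n$.

*Step 1: the later movers.* For $j=1,\dots,M$, suppose that the running total after $j$ moves is $\hat z|_{I_k}$ and that the remaining firms follow the equilibrium. Let $z^j=(a^j,b^j)$ be the final total, and let $U_j$ be the value of $V_{k+1}$ at the resulting state. Then $b^j\ge\hat b$ and $U_M=V_{k+1}(\hat y_{k+1})$.

For $j<M$, consider the firm in position $j+1$ when it faces the running total $\hat z|_{I_k}$. In equilibrium, it withdraws at most $b^j-\hat b$. By (12), its payoff is at most $\Gamma\ell_k+U_j/M$. By passing, it obtains $U_{j+1}/M$. Hence $U_j\ge U_{j+1}-M\theta_k$, and

$$U_1\ge V_{k+1}(\hat y_{k+1})-M(M-1)\theta_k.\tag{16}$$

*Step 2: the first mover.* In equilibrium play from $\hat y_k$, let $b$ be the total withdrawal and $y'$ the next state. Let $b_1$ be the withdrawal of the first mover and $g$ its current profit. If it nominates $\hat z|_{I_k}$ instead, its current profit is

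$$\Pi^k(\hat b)-\int_{I_k}\alpha\hat b\,(b^1-\hat b)\,dt\ge\Pi^k(\hat b)-\Gamma\ell_k.$$

Therefore $g+V_{k+1}(y')/M\ge\Pi^k(\hat b)+U_1/M-\theta_k$. We combine this with (16) and with $V_k(\hat y_k)=\Pi^k(b)+V_{k+1}(y')$ to obtain

$$V_k(\hat y_k)\ge V_{k+1}(\hat y_{k+1})+M\Pi^k(\hat b)+\big(\Pi^k(b)-Mg\big)-M^2\theta_k.\tag{17}$$

*Step 3: summation.* We have $\Pi^k(b)-Mg=\int_{I_k}\alpha(2b^{\rm m}-b)(b-Mb_1)\,dt$, where $0\le b_1\le b\le\bar q$. We claim that

$$(2b^{\rm m}-b)(b-Mb_1)\ge-(M-1)(b^{\rm m})^2.$$

If $b\le2b^{\rm m}$, the left-hand side is at least $-(M-1)(2b^{\rm m}-b)b$, and $(2b^{\rm m}-b)b\le(b^{\rm m})^2$. If $b>2b^{\rm m}$, it is at least $(2b^{\rm m}-b)b=(b^{\rm m})^2-(b-b^{\rm m})^2$, and $0<b-b^{\rm m}\le\sqrt M\,b^{\rm m}$ by hypothesis. This proves the claim.

Inserting it in (17) gives

$$V_k(\hat y_k)\ge V_{k+1}(\hat y_{k+1})+\|b^{\rm m}\|_k^2-M\|\hat b-b^{\rm m}\|_k^2-M^2\theta_k.$$

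Sum over $k$, and use (13) and $V_0(y_0)=\|b^{\rm m}\|^2-\|b^*-b^{\rm m}\|^2$. $\square$

**Remark 3** We do not prove that exact equilibria exist when all bounded profiles can be nominated. The tolerance $\varepsilon$ can, however, be arbitrarily small relative to one period's profit. Suppose instead that the operator admits only finitely many total profiles per period, including those of the reference schedules. Then all suprema above are attained, exact Markov perfect equilibria exist, and all estimates remain valid.

## 5 The Influence of Renomination on Market Outcomes

The error terms disappear in three situations.

**Corollary 1** *Let $c\equiv\nu$ and $\Delta\le\tau$. Consider the $\varepsilon$-equilibria of the simultaneous game, or those of the sequential game under the hypotheses of Theorem 2.*

(a) *If $J=1$ and $y_0=y^{\underline p,b^{\rm m}}$, then $\|b^*-b^{\rm m}\|^2\le M^2\varepsilon$. In particular, every exact equilibrium has $b^*\equiv b^{\rm m}$.*

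(b) *For a fixed pipe and fixed $M$, if $J/T\to0$ and $\varepsilon/T\to0$, then $T^{-1}\|b^*-b^{\rm m}\|^2\to0$.*

(c) *For fixed $T$, $M$, and demand, if $L\to0$ and $\varepsilon\to0$, then $b^*\to b^{\rm m}$ in $L^2(0,T)$.*

*In the limits (b) and (c), the sales in open-loop $\varepsilon$-equilibria converge to $b^{\rm c}$ in the same sense.*

*Proof.* We have $\eta=0$ and $E\le2J\tau$, so (b), (c), and the last statement follow from Theorems 1 and 2. For (a), use the constant reference schedule from Lemma 3 in their proofs. $\square$

In these limits, renomination multiplies consumer surplus by $\big(\frac{M+1}{2M}\big)^2$, which tends to $1/4$ as $M$ grows. The deadweight loss rises from the fraction $(M+1)^{-2}$ of the unconstrained welfare optimum to the fraction $1/4$. Entry of further firms does not reduce it.

Part (c) is a singular limit: an arbitrarily short pipe gives the monopoly outcome, but a static link does not. Nor does the common approximation of linepack by a storage tank.

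**Proposition 1** *Let $S(t):=\int_0^t(a-b)\,dt'$. Replace $\mathcal K$ by the set of bounded schedules with $\underline q\le b\le\bar q$ and $S\in\mathcal S$, where $\mathcal S$ is any prescribed set of functions. For every $n$, every $\varepsilon$-equilibrium of the simultaneous game whose strategies depend on the history only through $S$ satisfies*

$$\|b^*-b^{\rm c}\|^2\le M(\varepsilon+d\chi).$$

*Proof.* The schedule $\hat z:=(a^*+b^{\rm c}-b^*,\;b^{\rm c})$ is feasible and generates the same function $S$ as the equilibrium. Hence $z^\sigma=(a^*,b^*)$. Since $|a^*-\hat a|\le d$, the proof of Lemma 4 applies, and (15) gives the claim. $\square$

The set $\mathcal S$ may encode bounds on the storage level and on the charging rate, and $\mathcal S=\{0\}$ is the static model. What these models omit is the time that an injection needs to become deliverable.

For a long pipeline, that time is set by friction and far exceeds $\tau$. With $u=c_sw/\underline p$ the gas velocity at the outlet,

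$$\Theta(w)=\frac{\lambda uL^2}{Dc_s^2}\Big(\frac{2\underline p}{\hat p(0)+\underline p}\Big)^2.$$

Take $L=800$ km, $D=1$ m, $\lambda=0.01$, $c_s=380$ m/s, and $u=5$ m/s. Then $\tau\approx35$ min and $\Theta\approx38$ h, and hourly renomination gives $\eta<10^{-4}$. These figures concern only $\eta$. The constant in Lemma 2 grows exponentially in $\kappa\tau_0$ and is not meant as a realistic estimate of the transition time.

The restriction to aggregate information in Theorem 1 cannot be dropped. Suppose that strategies may depend on individual nominations, and take an open-loop $\varepsilon$-equilibrium. Let all firms follow their open-loop plans, except that the first firm to deviate must from then on complete the total to an acceptable one. Every unilateral deviation is then an open-loop deviation. The profile is thus an $\varepsilon$-equilibrium with the open-loop outcome, although it need not be subgame perfect. Making a firm answerable for the linepack that it has removed can therefore preserve competition.

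## 6 Conclusion

We introduced renomination into a gas market game with nonlinear hyperbolic dynamics. For identical firms on an uncongested pipe, with imbalances settled at the constant purchase cost, frequent renomination replaces the Cournot outcome by the monopoly outcome, up to explicit error terms. This holds for all equilibria based on aggregate information when counter-nominations are allowed. Under a bound on the maximal flow, it also holds for all anonymous Markov perfect equilibria of a first-come-first-served rule. In these settings, open-loop models understate market power and overstate the benefit of entry.

Our results do not determine the equilibria when $\Delta$ is comparable to the diffusion time or when the purchase cost varies strongly. Nor do they cover hard individual balancing combined with nonnegative injections. Lemma 1 uses nothing at the inlet beyond the state bounds, so it applies to the last pipe of any network. Extending the theorems to networks therefore calls for schedules that keep all exits lean at the same time.

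## References

1. S. P. Anderson and M. Engers. Stackelberg versus Cournot oligopoly equilibrium. *International Journal of Industrial Organization*, 10(1):127–135, 1992. (Background on sequential quantity competition.)
2. S. Balakin and G. Roger. Storage games. Working paper, Monash University, 2025.
3. J.-P. Benoit and V. Krishna. Finitely repeated games. *Econometrica*, 53(4):905–922, 1985.
4. J. Bizzotto and T. Hinnosaar. Collusion without patience. Working paper, 2026.
5. M. Bongarti and M. Hintermüller. State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs. arXiv:2607.13299, 2026.
6. P. Domschke, B. Hiller, J. Lang, V. Mehrmann, R. Morandin, and C. Tischendorf. Gas network modeling: An overview. Technical report, Technische Universität Darmstadt, 2021. (Background on system (1).)
7. V. Grimm, M. Hintermüller, O. Huber, L. Schewe, M. Schmidt, and G. Zöttl. A PDE-constrained generalized Nash equilibrium approach for modeling gas transport with strategic suppliers. Book chapter (Chapter 18); preprint at Optimization Online.
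8. M. Gugat, J. Habermann, M. Hintermüller, and O. Huber. Constrained exact boundary controllability of a semilinear model for pipeline gas flow. *European Journal of Applied Mathematics*, 34(3):532–553, 2023.
9. M. Gugat, M. Herty, and V. Schleper. Flow control in gas networks: Exact controllability to a given demand. *Mathematical Methods in the Applied Sciences*, 34(7):745–757, 2011.
10. M. Hintermüller, T. Surowiec, and A. Kämmler. Generalized Nash equilibrium problems in Banach spaces: Theory, Nikaido–Isoda-based path-following methods, and applications. *SIAM Journal on Optimization*, 25(3):1826–1856, 2015.
11. B. Jun and X. Vives. Strategic incentives in dynamic duopoly. *Journal of Economic Theory*, 116(2):249–281, 2004.
12. D. M. Kreps and J. A. Scheinkman. Quantity precommitment and Bertrand competition yield Cournot outcomes. *Bell Journal of Economics*, 14(2):326–337, 1983.
13. D. Laibson. Golden eggs and hyperbolic discounting. *Quarterly Journal of Economics*, 112(2):443–477, 1997.
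14. F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin. The computation of approximate generalized feedback Nash equilibria. *SIAM Journal on Optimization*, 33(1):294–318, 2023.
15. T. Li. Exact boundary controllability of nodal profile for quasilinear hyperbolic systems. *Mathematical Methods in the Applied Sciences*, 33(17):2101–2106, 2010.
16. D. Martimort and L. Stole. Representing equilibrium aggregates in aggregate games with applications to common agency. *Games and Economic Behavior*, 76(2):753–772, 2012.
17. S. Mitraille and M. Moreaux. Inventories and endogenous Stackelberg leadership in two-period Cournot oligopoly. IDEI Working Paper 730, 2012.
18. D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.
19. M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.
20. P. V. Reddy and G. Zaccour. Feedback Nash equilibria in linear-quadratic difference games with constraints. *IEEE Transactions on Automatic Control*, 62(2):590–604, 2017.
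21. J. F. Reinganum and N. L. Stokey. Oligopoly extraction of a common property natural resource: The importance of the period of commitment in dynamic games. *International Economic Review*, 26(1):161–173, 1985.
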